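\documentclass[onecolumn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\ej}{e^{\mathrm{j}\theta}}

\begin{document}
\title{Mean-Square Stabilizability over a Long Chain of Random-Delay Channels:
Sharp Rate Laws for Linear Time-Invariant Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, for large $N$, how fast a chain of $N$ unreliable
channels must run in order to stabilize a given unstable, strictly proper,
single-input single-output continuous-time plant in the mean-square sense.
Each channel carries one real number per sampling period. It drops the number
or delays it by an i.i.d.\ number of periods, whose generating function is
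rational. Each node superposes the data it receives and applies a linear
time-invariant (LTI) filter of arbitrary order. All filters are designed
jointly. Let $a$ be the largest real part of a pole of the plant. If the
channels are identical and lossless, the delay is not constant, and time stamps
are not used, then the critical sampling rate is asymptotic to $adN/\log N$.
The effective delay $d$ is given explicitly by the frequency response of
variation of the channel. It is smaller than the mean delay unless the delay
takes just two adjacent values. If the loss probabilities $q_i$ stay in a
compact subset of $(0,1)$ and the mean delays are bounded, then the critical
rate is asymptotic to
\[
\frac{a}{\pi^2}\,\frac{R\log^2R}{\log\log R},\qquad
R=\sum_{i=1}^N\frac{q_i}{1-q_i},
\]
with or without time stamps. Over such channels, even time-varying linear
filters need a rate of at least $(\frac12-o(1))aR$. The zeros and the remaining
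poles of the plant do not enter either law. Examples illustrate the results.
\end{abstract}

\section{Introduction}

In a networked control system, data often pass through many channels on their
way from the sensor to the actuator. Each channel adds random delay and loss.
How the limit of stabilizability deteriorates with the number of channels is
therefore a basic question about such systems.

For one channel the limit is well understood. Elia \cite{Elia} treated fading
and dropout by the mean-square small gain theorem \cite{LuSkelton}, and
signal-to-noise ratio (SNR) constraints were treated in \cite{BMF}. Su, Li and
Lu \cite{SLL} considered i.i.d.\ delays and a receiver that forms a linear
combination of the arriving data. They described the channel by its
\emph{frequency response of variation} $W$, showed that the loop is mean-square
stable if and only if $\|WT\|_2<1$, where $T$ is the nominal complementary
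sensitivity, and solved the stabilizability problem for minimum phase plants.
Parallel channels and nonminimum phase zeros were added in \cite{LLS}. These
conditions involve all unstable poles, the nonminimum phase zeros and the
relative degree.

Less is known for channels in series. It is pointed out in \cite{SLL} that two
such channels already lead to a nonconvex decentralized problem, whose
stabilizability is left open there. For a Gaussian cascade, Zaidi et al.\
\cite{Zaidi} gave a necessary condition and a memoryless linear scheme, and
observed that the ratio of the two bounds tends to zero as the cascade grows.
Gupta et al.\ \cite{Gupta} obtained cut conditions for erasure networks with
a different kind of node, which keeps and forwards the freshest state estimate.
If the nodes merely pass on what arrives, then $N$ dropout channels act as one
channel with delivery probability $\prod(1-q_i)$, and the required sampling rate
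is exponential in $N$.

In this work, we connect $N$ channels of the type studied in \cite{SLL} in
series and let every node use an arbitrary LTI filter. We find the optimal value
of this decentralized problem to first order as $N\to\infty$. Let $a$ be the
largest real part of a pole of the continuous-time plant. The critical sampling
period obeys one of two laws:
\[
h_N\sim\frac{\log N}{a\,d\,N}\qquad\text{or}\qquad
h_N\sim\frac{\pi^2\log\log R}{a\,R\log^2R},\quad R=\sum_i\frac{q_i}{1-q_i}.
\]
The first law (Theorem \ref{thm:lossless}) holds for identical lossless channels
with nonconstant delay and no time stamps. The second (Theorem \ref{thm:lossy})
holds for loss probabilities bounded away from $0$ and $1$ and bounded mean
delays. The two cases are separated by whether $W$ vanishes at zero frequency.
Thus random delay alone permits a rate that is sublinear in $N$, while any fixed
loss probability forces a superlinear rate. For lossy channels we also prove a
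bound that is valid for every $N$ and for time-varying linear filters (Theorem
\ref{thm:ltv}). It shows that time variation can gain at most a factor of order
$\log^2N/\log\log N$.

Some ingredients have precedents. Lemma \ref{lem:stab} adapts the small gain
theorems of \cite{LuSkelton,SLL,LLS}. Dividing a loop filter among nodes by
spectral factorization was used for one channel in \cite{JRB}. Logarithmic
integrals are a standard tool for strings of systems \cite{SPH}. The competition
between smoothing and delay behind the factor $\log^2R$ has a probabilistic
relative in the theory of unpredictable paths \cite{BPP,HM,Hoffman}, although no
result of that theory is used.

Section \ref{sec:form} formulates the problem. Section \ref{sec:stab} gives
conditions that hold for every $N$. Section \ref{sec:main} proves the two laws.
Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes.

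The notation is as follows. The Hardy spaces $\mathcal H_2,\mathcal H_\infty$
refer to the region $|z|>1$, and $\RH$ is the set of proper stable real rational
functions. A function is called real if its impulse response is real. We write
$\int F$ for $\frac1{2\pi}\int_{-\pi}^{\pi}F(\ej)\,d\theta$, and
$\log^\pm x=\max(\pm\log x,0)$. We put
\[
\omega(\theta)=|1-\ej|,\qquad
\Pi_z(\theta)=\frac{|z|^2-1}{|z-\ej|^2}\quad(|z|>1).
\]
The Poisson kernel $\Pi_z$ has integral one and lies between
$\tanh(\frac12\log|z|)$ and $\coth(\frac12\log|z|)$. We use two classical facts
\cite{Duren}. First, $\log|F(z)|\le\int\Pi_z\log|F|$ for $F\in\mathcal H_2$, with
equality for outer $F$ (the Poisson--Jensen inequality). Second, the polynomial
multiples of $F$, in the variable $z^{-1}$, are dense in $F_{in}\mathcal H_2$,
where $F_{in}$ is the inner factor of $F$ (Beurling's theorem). The letters $c,C$
denote positive constants that do not depend on $N$, $h$ or the filters.

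\section{Problem Formulation}\label{sec:form}

Let $P_c(s)$ be a strictly proper real rational plant, and let $a>0$ be the
largest real part of its poles. Let $P(z)$ be its zero-order-hold discretization
with period $h$. The loop is
\[
y=u_1\to\boxed{\text{channel }1}\to r_1\to\boxed{K_1}\to u_2\to\cdots\to
r_N\to\boxed{K_N}\to u_{N+1},
\]
closed by $y=P(u_{N+1}+v)$. All signals are scalar, and the filters $K_i$ are
proper and real rational. Any node may be regarded as the controller. The value
$u_i(k)$ spends $\tau_i(k)\in\{0,1,2,\dots\}\cup\{\infty\}$ sampling periods in
channel $i$, where $\infty$ means loss. The laws of these delays do not depend on
$h$, so $1/h$ measures the speed of the network.

\begin{assum}
The variables $\tau_i(k)$ are independent, with $\Pr\{\tau_i(k)=t\}=p_{i,t}$ and
$\Pr\{\tau_i(k)=\infty\}=q_i<1$. Each function $\sum_tp_{i,t}z^{-t}$ is rational.
This covers bounded delays and geometric delays.
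\end{assum}

\begin{assum}
The input $v$ is i.i.d.\ with mean zero and variance one, and is independent of
the delays. The system is at rest at $k=0$.
\end{assum}

Both assumptions are in force throughout. The data that arrive with delay $t$
form the signal $e_{i,t}(k)=\mathbf 1\{\tau_i(k-t)=t\}\,u_i(k-t)$. A \emph{linear
receiver} produces
\[
r_i=\sum_{t\ge0}\alpha_{i,t}\,e_{i,t}.
\]
In \cite{SLL} the weights are constants. We allow $\alpha_{i,t}\in\RH$, with all
but finitely many of them equal for each $i$. This includes buffering by time
stamp. The \emph{summing receiver} has $\alpha_{i,t}\equiv1/(1-q_i)$ and needs no
time stamps.

Following \cite{SLL}, define the mean channel and, on the unit circle, the
spectral density of the channel uncertainty and the squared frequency response of
variation:
\[
H_i=\sum_tp_{i,t}\alpha_{i,t}z^{-t},\quad
|\Phi_i|^2=\sum_tp_{i,t}|\alpha_{i,t}|^2-|H_i|^2,\quad
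w_i=|W_i|^2=\frac{|\Phi_i|^2}{|H_i|^2}.
\]
Put $\sigma_i^2=q_i/(1-q_i)$, $R=\sum_i\sigma_i^2$ and $\bar H=\prod_iH_i$. The
Cauchy--Schwarz inequality gives $w_i\ge\sigma_i^2$ for every receiver. Let
$\bar\tau$ be an upper bound on the mean delays of the delivered data. For
summing receivers,
\begin{equation}\label{eq:sum}
|H_i|\le1,\qquad|\Phi_i|^2=\sigma_i^2+1-|H_i|^2,\qquad
|H_i(z)-1|\le\bar\tau|z-1|\quad(|z|\ge1).
\end{equation}

The \emph{nominal loop} is obtained by replacing each channel and its receiver by
$H_i$. Let $g_i=K_iH_i$ for $i<N$ and $g_N=PK_NH_N$, and set
\[
L=\prod_ig_i,\qquad S=(1-L)^{-1},\qquad T=LS=S-1.
\]
Write each block as a ratio of coprime elements of $\RH$. The nominal loop is
internally stable when the product of the denominators minus the product of the
numerators is a unit of $\RH$. In that case
\begin{equation}\label{eq:interp}
T/\bar H\in\RH,\qquad T(\infty)=0,\qquad
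T(\lambda)=-1\ \text{ at each pole $\lambda$ of $P$ with $|\lambda|>1$.}
\end{equation}

\begin{defn}
The loop is \emph{mean-square stable} if the nominal loop is internally stable and
$\sup_k\E u_i(k)^2<\infty$ for $1\le i\le N$. It is \emph{stabilizable} if some
filters make it mean-square stable. A period $h$ at which sampling hides an
unstable mode counts as not stabilizable.
\end{defn}

\begin{defn}
A family of loops indexed by $N$ has \emph{critical period} $h_N$ if, for every
$\delta\in(0,1)$ and all large $N$, the loop is stabilizable for every
$h\le(1-\delta)h_N$ and for no $h\ge(1+\delta)h_N$.
\end{defn}

\begin{remark}
As in \cite{SLL}, the response of a node to one packet does not depend on the
fate of other packets. Nodes that hold the last value when nothing arrives, and
packets that carry vectors, are outside this model.
\end{remark}

\section{Mean-square Stability of the Chain}\label{sec:stab}

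In this section $P$ is any strictly proper real rational plant with a pole in
$|z|>1$. Let $[j,i)$ be the cyclic interval $\{j,j+1,\dots,i-1\}$ modulo $N$,
which contains all $N$ indices when $i=j$. Let $(j,i)=[j,i)\setminus\{j\}$.
Define
\[
G_{ij}=S\prod_{l\in[j,i)}g_l,\qquad\mathcal M_{ij}=\int w_j|G_{ij}|^2 .
\]
Here $G_{ij}$ is the nominal response of $u_i$ to an extra signal entering
channel $j$.

\begin{lem}\label{lem:stab}
Suppose that the nominal loop is internally stable. Then the loop is mean-square
stable if and only if $\mathcal M$ has spectral radius less than one.
\end{lem}

\begin{proof}
Let $f_{ij}(k,m;t)$ be the nominal response of $u_i(k)$ to a unit packet that
enters channel $j$ at time $m$ and has delay $t$. It is zero for $t=\infty$. Let
$u_i^0$ be the nominal response to $v$. By linearity,
\[
u_i(k)=u_i^0(k)+\sum_j\sum_{m\le k}u_j(m)
\big[f_{ij}(k,m;\tau_j(m))-\E f_{ij}(k,m;\tau_j(m))\big].
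\]
Order the pairs $(m,j)$ lexicographically. Since $P$ is strictly proper, only
pairs preceding $(k,i)$ contribute, and $u_j(m)$ depends only on $v$ and on the
delays of pairs preceding $(m,j)$. Hence all terms are orthogonal. With
$U_i(k)=\E u_i(k)^2$ and $b_i(k)=\E u_i^0(k)^2$, we obtain
\begin{equation}\label{eq:var}
U_i(k)=b_i(k)+\sum_j\sum_{m\le k}U_j(m)\Var f_{ij}(k,m;\tau_j(m)).
\end{equation}
The variances depend only on $k-m$, and by Parseval's identity they sum to
$\mathcal M_{ij}$. Also $b_i(k)$ increases to a finite limit $b_i$, which is
positive because $L\not\equiv0$.

If the spectral radius is less than one, induction in the above order gives
$U_i(k)\le[(I-\mathcal M)^{-1}b]_i$. Conversely, if $U$ is bounded, Fatou's lemma
shows that $x_i=\liminf_kU_i(k)$ satisfies $x\ge b+\mathcal Mx$. Thus $x>0$ and
$\mathcal Mx<x$ entrywise, so the spectral radius is less than one.
\end{proof}

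For $N=1$ this is the criterion $\|WT\|_2<1$ of \cite{SLL}. The next lemma
eliminates the individual filters. It uses the logarithmic mean
\begin{equation}\label{eq:logmean}
\Lambda=\int_0^1|S|^{2-2s}|T|^{2s}\,ds\ \ge\ |S||T|.
\end{equation}

\begin{lem}\label{lem:nec}
Suppose that the loop is mean-square stable.
\begin{enumerate}
\item If $w_i=w$ for all $i$, then
$\displaystyle\int w\sum_{l=1}^N|S|^{2-2l/N}|T|^{2l/N}\le1$.
\item If all $q_i>0$ and $\bar\sigma=\max_i\sigma_i$, then for every measurable
set $\mathcal E$,
\[
R\int_{\mathcal E}\Lambda\le1+\frac{\bar\sigma^2}2\int_{\mathcal E}|S|^2,
\qquad\text{and}\qquad R\int\Lambda\le\frac{3+\bar\sigma^2}2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take $x>0$ with $\mathcal Mx\le x$, and replace $g_l$ by $g_l\sqrt{x_l/x_{l+1}}$,
where $x_{N+1}=x_1$. This preserves $L$ and makes every row sum of $\mathcal M$
at most one.

For fixed $l$, the geometric mean of $|G_{i,i-l}|^2$ over $i$ is
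$|S|^2|L|^{2l/N}$. Averaging the row sums and using the arithmetic--geometric
mean inequality proves part 1.

For part 2, put $F=R^{-1}\sum_{i,j}\sigma_i^2\sigma_j^2|G_{ij}|^2$. Since
$w_j\ge\sigma_j^2$, we have $\int F\le1$. Divide a circle of circumference $R$
into consecutive arcs of lengths $\sigma_1^2,\dots,\sigma_N^2$, and place node
$l$ at the end of arc $l$. For a point $x$ of this circle and $0<t<R$, let
$\Gamma(x,t)$ be $|S|^2$ times the product of $|g_l|^2$ over the nodes between
$x$ and $x+t$.

If $x$ lies in arc $j$ and $x+t$ in arc $i$, then $\Gamma=|G_{ij}|^2$, unless no
node is crossed. In the latter case $\Gamma=|S|^2$, and such pairs $(x,t)$ have
area $\frac12\sum_i\sigma_i^4\le\frac12R\bar\sigma^2$. Hence
\[
\iint\Gamma\,dx\,dt\le RF+\tfrac12R\bar\sigma^2|S|^2 .
\]
For uniform $x$, each node is crossed with probability $t/R$. By Jensen's
inequality, the mean of $\Gamma$ over $x$ is at least $|S|^2|L|^{2t/R}$. The
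double integral is therefore at least $R^2\Lambda$. So
$R\Lambda\le F+\frac12\bar\sigma^2|S|^2$, which gives the first inequality. The
second follows from $\int|S|^2=1+\int|T|^2$ and
$\bar\sigma^2\int|T|^2\le\max_i\mathcal M_{ii}\le1$.
\end{proof}

For synthesis, we give node $l$ a fractional power of the total filter gain. Let
$P=N_P/M_P$ be a coprime factorization over $\RH$. Let $\Theta$ and $B$ be the
inner factors of $N_P$ and $M_P$.

\begin{lem}\label{lem:split}
Suppose that $\bar H$ does not vanish at any pole of $P$ in $|z|\ge1$. Let
$\mu_l>0$, $\sum_l\mu_l=1$ and $\mu_{ji}=\sum_{l\in[j,i)}\mu_l$. Suppose that a
real $V\in\Theta\mathcal H_2$ satisfies $1+\bar HV\in B\mathcal H_2$ and, for all
$i$,
\begin{equation}\label{eq:J}
J_i(V):=\sum_j\int|\Phi_j|^2\Big(\prod_{l\in(j,i)}|H_l|^2\Big)
|V|^{2\mu_{ji}}|1+\bar HV|^{2-2\mu_{ji}}<1 .
\end{equation}
Then the loop is stabilizable.
\end{lem}

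\begin{proof}
Choose $X,Y\in\RH$ with $M_PX-\bar HN_PY=1$. For $Q\in\RH$, the filter
$K=(Y+M_PQ)/(X+\bar HN_PQ)$ is proper. The choice $K_1=K$, $K_2=\dots=K_N=1$ makes
the nominal loop internally stable, with
\[
T/\bar H=V_Q:=N_PY+N_PM_PQ .
\]
The function $V-N_PY$ is divisible by $\Theta$. It is also divisible by $B$,
because $\bar H(V-N_PY)=(1+\bar HV)-M_PX$. As $\Theta$ and $B$ have no common
zero, Beurling's theorem shows that $V$ is an $\mathcal H_2$ limit of functions
$V_Q$. The polynomials $Q$ can be taken real by symmetrization. The integrands in
\eqref{eq:J} are continuous in $V$ and grow at most quadratically, so $J_i$ is
continuous on $\mathcal H_2$. We may therefore assume that $V=V_Q$. Then
$PK=V/S$.

Let $g_l^0$ and $G_{ij}^0$ refer to this choice of filters. Multiply each $K_l$
by $X_{l+1}/X_l$, where the $X_l$ are units of $\RH$ and $X_{N+1}=X_1$. This
preserves $L$ and internal stability, and gives $G_{ij}=G_{ij}^0X_i/X_j$. Define
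even functions $\xi_l(\theta)$ by $\xi_1=0$ and
\[
\xi_{l+1}-\xi_l=\log\big(|H_l|^2|PK|^{2\mu_l}\big)-\log|g_l^0|^2 .
\]
The increments sum to zero, and the $\xi_l$ are continuous outside a finite set.
If $|X_l|^2$ were equal to $e^{\xi_l}$, the $i$th row sum of $\mathcal M$ would be
$J_i(V)$.

Replace each $\xi_l$ by $\chi\xi_l$, where $\chi$ is continuous and even,
$0\le\chi\le1$, and $\chi$ vanishes near the finite set. Since
$e^{\chi(\xi_i-\xi_j)}\le1+e^{\xi_i-\xi_j}$, dominated convergence shows that the
row sums stay below one for a suitable $\chi$. Finally, approximate
$e^{\chi\xi_l}$ uniformly by positive cosine polynomials, and let $X_l$ be their
minimum phase spectral factors. Lemma \ref{lem:stab} completes the proof.
\end{proof}

We close the section with a bound that does not require time invariance. A
\emph{time-varying linear node} produces
\[
u_{i+1}(k)=\sum_{m\le k}c_i(k,m,\tau_i(m))\,u_i(m),
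\]
where the deterministic coefficients $c_i(k,m,t)$ vanish for $m+t>k$ and are
otherwise arbitrary. A linear receiver followed by $K_i$ is a special case.

\begin{thm}\label{thm:ltv}
Let all $q_i>0$. If time-varying linear nodes achieve $\sup_k\E y(k)^2<\infty$,
then every pole $\lambda$ of $P$ with $|\lambda|>1$ satisfies
\[
R\,(1-|\lambda|^{-2})\le4 .
\]
For the sampled plant, this requires $1/h\ge(\frac12-o(1))aR$ as $R\to\infty$.
\end{thm}

\begin{proof}
The nominal maps are now lower triangular matrices. Put $F_1=I$,
$F_i=g_{i-1}\cdots g_1$, $L=g_NF_N$, $S=(I-L)^{-1}$ and $T=S-I$. Then
$G_{ij}=F_iSg_N\cdots g_j+\mathbf 1_{j<i}\,g_{i-1}\cdots g_j$, so
\begin{equation}\label{eq:GF}
G_{ij}F_j=F_i(T+\mathbf 1_{j<i}I).
\end{equation}
The derivation of \eqref{eq:var} did not use time invariance. The variable
$f_{ij}(k,m;\tau_j(m))$ has mean $G_{ij}(k,m)$ and vanishes with probability at
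least $q_j$. Its variance is thus at least $\sigma_j^2G_{ij}(k,m)^2$.

For $\beta>0$, let $\mathcal X_i$ be the Banach space of complex sequences with
$|x(k)|\le\nu\,U_i(k)^{1/2}e^{\beta k}$ for some $\nu$, normed by the least such
$\nu$. If $x_j\in\mathcal X_j$ and $\|x_j\|\le\nu$ for all $j$, then
\eqref{eq:var} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:row}
\sum_j\sigma_j^2|(G_{ij}x_j)(k)|^2\le\frac{\nu^2U_i(k)e^{2\beta k}}{1-e^{-2\beta}} .
\end{equation}
In particular, each $G_{ij}:\mathcal X_j\to\mathcal X_i$ is bounded. By
\eqref{eq:GF} with $j=1$, so are $T$ and $F_iS$.

Let $r(\beta)$ be the spectral radius of $T$ on $\mathcal X_1$. The norm
$\|T^n\|$ is a supremum of sums of exponentials in $\beta$ with nonnegative
coefficients, and so it is log-convex. Hence $r=\lim\|T^n\|^{1/n}$ is convex and
continuous on $(0,\infty)$. Since $T$ is strictly lower triangular, $r(\beta)\to0$
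as $\beta\to\infty$.

Let $p$ be the impulse response of $P$. Then $Sp$ is the nominal response of $y$
to a unit value of $v(0)$, so $|(Sp)(k)|^2\le b_1(k)\le U_1(k)$ and
$Sp\in\mathcal X_1$. If $r(\beta)<1$, then $S=I+T$ is invertible on
$\mathcal X_1$. As $S$ is injective on all sequences, $p\in\mathcal X_1$. Since
$U_1$ is bounded, this forces $\beta\ge\log|\lambda|$. It follows that
$r(\beta)=\frac12$ for some $\beta\ge\log|\lambda|$. Fix this $\beta$.

A spectral value $t$ with $|t|=\frac12$ lies on the boundary of the spectrum.
Hence there are unit vectors $x$ with $\|(T-t)x\|\to0$. Put $x_j=F_jSx$ and
$\nu=\max_j\|x_j\|$, so that $\nu\ge\|Sx\|\ge\frac12-o(1)$. By \eqref{eq:GF},
\[
G_{ij}x_j=(t+\mathbf 1_{j<i})\,x_i+F_iS(T-t)x,\qquad|t+\mathbf 1_{j<i}|\ge\tfrac12 .
\]
Apply \eqref{eq:row} with an index $i$ such that $\|x_i\|=\nu$, and a time $k$ at
which this norm is nearly attained. In the limit,
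$R/4\le(1-e^{-2\beta})^{-1}\le(1-|\lambda|^{-2})^{-1}$. For the sampled plant,
take $|\lambda|=e^{ah}$.
\end{proof}

\section{Chain Length vs.\ the Dominant Pole in the Mean-square Stabilizability}
\label{sec:main}

We return to the sampled plant. The first lemma shows that, at fast sampling, all
features of the plant other than $a$ cost only a constant factor in one error
term.

\begin{lem}\label{lem:synth}
Consider summing receivers and fix $\eta\in(0,1)$. There are $C,h_0>0$ and a
compact set $\mathcal C\subset\{0<\operatorname{Re}s\le(1+\eta)a\}$, depending
only on $P_c,\bar\tau,\eta$, with the following property. Let $h\le h_0$,
$\mu_l>0$ and $\sum_l\mu_l=1$. Let $O\in\mathcal H_\infty$ be real and outer, with
$\gamma_l:=|H_l|^2|O|^{2\mu_l}\le1$ on the unit circle for all $l$. Put
$A=\max_{s\in\mathcal C}|(\bar HO)(1+hs)|^{-1}$. The loop is stabilizable if, for
every $i$,
\begin{equation}\label{eq:synth}
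(1+\eta)\sum_j\int|\Phi_j|^2|O|^{2\mu_j}\!\prod_{l\in(j,i)}\!\gamma_l
+CA^2\sum_j\int\frac{|\Phi_j|^2|O|^{2\mu_j}h^4}{(h^2+\theta^2)^2}<1 .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal C$ be a union of small closed discs of equal radius, centered at the
poles of $P_c$ in $\operatorname{Re}s>0$. Choose the radius so that the doubled
discs are disjoint and contain no zero of $P_c$. If $(A_c,B_c,C_c)$ is a minimal
realization of $P_c$, then $P(1+hs)$ has the realization
\[
\Big(\frac{e^{hA_c}-I}h,\ \frac1h\int_0^he^{tA_c}B_c\,dt,\ C_c\Big)
\ \longrightarrow\ (A_c,B_c,C_c)\qquad(h\to0).
\]
So, for small $h$, the zeros of $P$ are at distance at least $ch$ from
$1+h\mathcal C$. The zeros of $B$ lie in $1+h\mathcal C$, at distance at least
$ch$ from its boundary. By \eqref{eq:sum}, $\bar H$ has no zero in $1+h\mathcal C$
or at a pole of $P$ in $|z|\ge1$.

A Blaschke factor with zero $\zeta$ has modulus
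\[
\frac{|z-\zeta|}{|1-\bar\zeta z|}\ge\frac{|z-\zeta|}{|z|^2-1+|z||z-\zeta|},
\]
and the number of factors is bounded. Hence $|\Theta|\ge c$ on $1+h\mathcal C$,
and $|B|\ge c$ on its boundary. Moreover,
\begin{equation}\label{eq:dist}
|z-\ej|\ge c(h+|\theta|)\qquad(z\in1+h\mathcal C).
\end{equation}
The function $\ell(z)=hz/(z-1+h)\in\RH$ satisfies $|\ell|\ge c$ on
$1+h\mathcal C$ and $|\ell(\ej)|\le Ch/(h+|\theta|)$.

Let $Z_0$ be the sum of the principal parts of $-1/(\bar HO\Theta\ell B)$ at the
zeros of $B$. It is the Cauchy integral of that function over the boundary of
$1+h\mathcal C$, which has length at most $Ch$. By \eqref{eq:dist},
$|Z_0(\ej)|\le CAh/(h+|\theta|)$. Thus $Z=\Theta\ell BZ_0$ belongs to
$\Theta\RH$, and
\[
1+\bar HOZ\in B\mathcal H_\infty,\qquad|Z(\ej)|\le\frac{CAh^2}{h^2+\theta^2}.
\]
Take $V=OZ$. Since $|\bar HO|\le1$, for $0<\mu\le1$ we have
\[
|V|^{2\mu}|1+\bar HV|^{2-2\mu}\le|O|^{2\mu}(1+|Z|)^2
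\le|O|^{2\mu}\big[1+\eta+(1+\eta^{-1})|Z|^2\big].
\]
Using $\gamma_l\le1$ in the second term, we see that \eqref{eq:synth} implies
\eqref{eq:J}.
\end{proof}

\subsection{Random delays without dropout}

Let the channels be identical and lossless, with a nonconstant delay $\tau$, and
let the receivers be summing receivers. Then $H=\E z^{-\tau}$ and
$|\Phi|^2=1-|H|^2=\E[1-\cos(\tau-\tau')\theta]$, where $\tau'$ is an independent
copy of $\tau$. Hence, for some integer $n\ge1$,
\begin{equation}\label{eq:Phi}
c\sin^2(n\theta/2)\le|\Phi|^2\le\Var(\tau)\,\omega^2,\qquad w\ge|\Phi|^2 .
\end{equation}
Define the \emph{effective delay} of the channel by
\begin{equation}\label{eq:d}
d=\E\tau+\inf\Big\{\int\omega^{-2}\log\Big(|H|^2+\frac{|\Phi|^2}f\Big):\
f>0\text{ a.e.},\ \int f=1\Big\}.
\end{equation}
Let $\Theta_H$ be the inner factor of $H$. It is a finite Blaschke product, so
there is $d_0\ge0$ such that
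\begin{equation}\label{eq:d0}
-\log|\Theta_H(z)|^2=(d_0+o(1))(|z|^2-1)\qquad(z\to1,\ |z|>1).
\end{equation}

\begin{lem}\label{lem:d}
The infimum in \eqref{eq:d} is attained by a bounded function $f_*$. It is the
nonnegative root of
\begin{equation}\label{eq:f}
\kappa^2\omega^2f\,(|H|^2f+|\Phi|^2)=|\Phi|^2,
\end{equation}
where $\kappa>0$ is the unique number for which $\int f_*=1$. Furthermore,
\begin{equation}\label{eq:d2}
d=d_0+\int\omega^{-2}\log(1+w/f_*),\qquad d_0<d\le\E\tau .
\end{equation}
The equality $d=\E\tau$ holds if and only if $\tau$ takes just two adjacent
values.
\end{lem}

\begin{proof}
We have $\log|H(z)|^2=\log|\Theta_H(z)|^2+\int\Pi_z\log|H|^2$. Divide by $z^2-1$
and let $z\downarrow1$. Since $\omega^{-2}\log|H|^2$ is integrable, this gives
$\E\tau=d_0-\int\omega^{-2}\log|H|^2$. Hence
$d=d_0+\inf_f\int\omega^{-2}\log(1+w/f)$.

For almost every $\theta$, the function
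\begin{equation}\label{eq:lagr}
f\mapsto\omega^{-2}\log(1+w/f)+\kappa^2f
\end{equation}
is strictly convex on $(0,\infty)$, and its minimizer is the root of \eqref{eq:f}.
By \eqref{eq:Phi}, the root satisfies $f\min(f,1)\le\Var(\tau)/\kappa^2$, so it is
bounded. It decreases continuously from $\infty$ to $0$ as $\kappa$ increases.
Thus exactly one $\kappa$ gives $\int f=1$, and this root is the unique minimizer
in \eqref{eq:d}.

The choice $f=1$ gives $d\le\E\tau$. Equality holds if and only if $f=1$ solves
\eqref{eq:f}, that is, $|\Phi|^2=\kappa^2\omega^2$. This means that
$|\tau-\tau'|\le1$ almost surely.
\end{proof}

\begin{thm}\label{thm:lossless}
Suppose that the channels are identical and lossless, that the delay is not
constant, and that summing receivers are used. Then the critical period is
\[
h_N=\frac{\log N}{a\,d\,N}.
\]
\end{thm}

\begin{proof}
\emph{Sufficiency.} Let $h\le(1-\delta)h_N$ and put
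$D=|H|^2+(1+\eta)^2|\Phi|^2/f_*$. Since $f_*$ is bounded, $D\ge c$. By
\eqref{eq:Phi} and \eqref{eq:f}, $|D-1|\le C\omega^2$. Hence
$|\log D|\le C\omega^2$, and
\[
d_\eta:=\E\tau+\int\omega^{-2}\log D\ \longrightarrow\ d\qquad(\eta\to0).
\]
Apply Lemma \ref{lem:synth} with $\mu_l=1/N$ and the outer function with
$|O|^2=D^{-N}$. Then $\gamma_l=|H|^2/D\le1$. Summing a geometric series bounds the
first term of \eqref{eq:synth} by
\[
(1+\eta)\int\frac{|\Phi|^2}{D-|H|^2}=\frac1{1+\eta}.
\]
For $z=1+hs$, \eqref{eq:dist} and dominated convergence give, uniformly in
$s\in\mathcal C$,
\[
-\log|(H^NO)(z)|^2=N\Big[-\log|H(z)|^2+\int\Pi_z\log D\Big]
=2Nh\,(d_\eta+o(1))\operatorname{Re}s .
\]
Thus $A^2\le N^{2-\delta}$ if $\eta$ is small and $N$ is large. Since
$|\Phi|^2/D\le C\theta^2$, the second term of \eqref{eq:synth} is at most
$CA^2Nh^3\le CN^{-\delta}\log^3N$, which tends to zero. So the loop is
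stabilizable.

\emph{Necessity.} Consider mean-square stable loops with periods $h$ along a
sequence $N\to\infty$. Let $\lambda=e^{hs_0}$, where $s_0$ is a pole of $P_c$ with
real part $a$. Lemma \ref{lem:nec} gives $\int w\min(|S|,|T|)^2\le1/N$. Where
$|S|\ge1$, we have $|S|\ge|T|/2$. Hence
\begin{equation}\label{eq:peak}
\int_{|S|\ge1}w|T|^2\le4/N .
\end{equation}

First we show that $T\to0$ in measure. We have $\log^+|S|\le|T|^{1/2}$, and
$w^{-1/3}$ is integrable by \eqref{eq:Phi}. H\"older's inequality and
\eqref{eq:peak} give $\int\log^+|S|\le CN^{-1/4}$. Since
$\int\log|S|\ge\log|S(\infty)|=0$, the same bound holds for $\int\log^-|S|$. So
the measure of $\{|S|<\frac12\}$ tends to zero. As $\min(|S|,|T|)\to0$ in measure,
the claim follows.

Next we bound the attenuation $\psi=N^{-1}\log^-|T|^2$ from above. Let
$x=\min(h,1)$, so that $\Pi_\lambda\le C/x$. Where $|T|>2$, we have $|S|\ge1$ and
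\[
\log|T|^2\le\log(1+w|T|^2/x^2)+\log^+(x^2/w).
\]
By \eqref{eq:Phi}, $\int\log^+(x^2/w)\le Cx$. Concavity of the logarithm and
\eqref{eq:peak} then give
$\int\Pi_\lambda\log^+|T|^2\le C+\log(1+C/(Nx^3))$. Apply the Poisson--Jensen
inequality to $T/\Theta_H^N$ at $\lambda$, and use \eqref{eq:interp}. The result
is
\begin{equation}\label{eq:upper}
N\Big[-\log|\Theta_H(\lambda)|^2+\int\Pi_\lambda\psi\Big]
\le C+\log\Big(1+\frac C{Nx^3}\Big).
\end{equation}

Now we bound $\psi$ from below. For $0<\varepsilon<\frac12$, let
$\mathcal E=\{|\theta|\ge\varepsilon,\ |T|\le\varepsilon\}$. On this set,
\[
\sum_{l=1}^N|S|^{2-2l/N}|T|^{2l/N}\ge(1-\varepsilon)^2\,\frac{1-|T|^2}{e^\psi-1}
\ge\frac{(1-\varepsilon)^3}{e^\psi-1}.
\]
So $f=w/(e^\psi-1)$ satisfies $\int_{\mathcal E}f\le(1-\varepsilon)^{-3}$ by Lemma
\ref{lem:nec}, and $\psi=\log(1+w/f)$. Since $f_*$ minimizes \eqref{eq:lagr},
\[
\int_{\mathcal E}\frac\psi{\omega^2}\ge
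\int_{\mathcal E}\Big[\frac{\log(1+w/f_*)}{\omega^2}+\kappa^2f_*\Big]
-\frac{\kappa^2}{(1-\varepsilon)^3}.
\]
By \eqref{eq:d2} and the convergence $T\to0$ in measure, the right side tends to
$d-d_0$ as $N\to\infty$ and then $\varepsilon\to0$. Hence, for any
$0<\eta<d-d_0$, there is $\varepsilon>0$ such that for all large $N$,
\begin{equation}\label{eq:lower}
\int_{|\theta|\ge\varepsilon}\omega^{-2}\psi\ge d-d_0-\eta .
\end{equation}

If $h$ were bounded below along a subsequence, so would be $\Pi_\lambda$. The left
side of \eqref{eq:upper} would then be at least $cN$, and the right side would be
bounded. Therefore $h\to0$, and $\Pi_\lambda=(2ah/\omega^2)(1+o(1))$ uniformly on
$|\theta|\ge\varepsilon$. Combining \eqref{eq:d0}, \eqref{eq:upper} and
\eqref{eq:lower} yields
\[
2aNh\,(d-\eta-o(1))\le C+\log\Big(1+\frac C{Nh^3}\Big).
\]
Either $Nh<1$, or the right side is at most $2\log N+C$. Since $\eta$ is
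arbitrary, $h\le(1+o(1))h_N$ in both cases.
\end{proof}

\begin{remark}
It is observed in \cite{SLL} that $f/w$ is the SNR of the channel at each
frequency when its input has normalized spectrum $f$. By \eqref{eq:d2}, $d-d_0$ is
the least possible value of $\int\omega^{-2}\log(1+1/\mathrm{SNR})$.
\end{remark}

\subsection{Random delays with dropout}

With dropout, $w\ge\sigma^2>0$, and $\int\omega^{-2}\log(1+w/f)$ diverges at zero
frequency for every integrable $f$. The delay that each node must add now grows
with the length of the chain.

\begin{thm}\label{thm:lossy}
Suppose that $0<\underline q\le q_i\le\bar q<1$ and that the delivered data have
mean delays at most $\bar\tau$, with constants independent of $i$ and $N$. Then
the critical period is
\[
h_N=\frac{\pi^2\log\log R}{a\,R\log^2R},\qquad R=\sum_{i=1}^N\frac{q_i}{1-q_i}.
\]
This holds both for summing receivers and when the linear receivers are designed
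together with the filters.
\end{thm}

\begin{proof}
Note that $cN\le R\le CN$. We prove sufficiency for summing receivers and
necessity for arbitrary linear receivers.

\emph{Sufficiency.} Let $h\le(1-\delta)h_N$. Apply Lemma \ref{lem:synth} with
$\mu_l=\sigma_l^2/R$ and the outer function given by
\[
|O(\ej)|^2=e^{-b|\theta|},\qquad b=(1+\eta)^2\,\frac{R\log R}\pi .
\]
By \eqref{eq:sum}, $\gamma_l\le|O|^{2\mu_l}\le1$ and
$|\Phi_j|^2\le\sigma_j^2(1+C|\theta|)$. As $j$ runs backwards from $i-1$, the
numbers $\mu_{ji}$ are the right endpoints of consecutive subintervals of $[0,1]$
of lengths $\mu_j$. Hence
\[
\sum_j\sigma_j^2e^{-b|\theta|\mu_{ji}}\le R\int_0^1e^{-b|\theta|s}\,ds
\le R\min\Big(1,\frac1{b|\theta|}\Big).
\]
The first term of \eqref{eq:synth} is therefore at most
$(1+\eta)R(\log b+C)/(\pi b)$, which tends to $1/(1+\eta)$.

For $z\in1+h\mathcal C$, the bounds \eqref{eq:dist} and $|z-\ej|\ge\omega-Ch$ give
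$\int|\theta|\,|z-\ej|^{-2}\le\pi^{-1}\log(1/h)+C$. Also
$|z|^2-1\le2(1+\eta)ah+Ch^2$, and $|\bar H(z)|\ge(1-Ch)^N$ by \eqref{eq:sum}.
Since $-\log|O(z)|^2=b\int|\theta|\,\Pi_z$, we get
\[
\log A^2\le\frac{2(1+\eta)abh}\pi\Big(\log\frac1h+C\Big)+CNh
\le(2-\delta)\log\log R
\]
for small $\eta$ and large $N$. The second term of \eqref{eq:synth} is at most
$CA^2Rh\le C(\log R)^{-\delta}\log\log R$, which tends to zero. So the loop is
stabilizable.

\emph{Necessity.} Let the loop be mean-square stable, and let
$\lambda=e^{ah+\mathrm j\theta_0}$ be a dominant pole of $P$. Theorem
\ref{thm:ltv} gives $h\le C/R$ for large $N$. Lemma \ref{lem:nec} and
\eqref{eq:logmean} give
\begin{equation}\label{eq:ST}
\int|S||T|\le C/R .
\end{equation}
Where $|T|>2$, we have $|T|^2\le2|S||T|$. Also $\Pi_\lambda\le C/h$. Put
$\Psi=\log^-|T|^2$. The Poisson--Jensen inequality at $\lambda$, where $|T|=1$, and
concavity of the logarithm give
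\begin{equation}\label{eq:PJ}
\int\Pi_\lambda\Psi\le\int\Pi_\lambda\log^+|T|^2\le\log\Big(4+\frac C{Rh}\Big).
\end{equation}

Next, $\log^+|S|\le|S||T|$ and $\int\log|S|\ge0$, so $\int\log^-|S|\le C/R$. The
set $\{|S|<\frac12\}$ thus has measure at most $C/R$. Fix
$0<\varepsilon<\frac12$. By \eqref{eq:ST}, the set $\{|T|>\varepsilon\}$ then has
measure at most $C_\varepsilon/R$. Let
\[
\mathcal E=\{|\theta-\theta_0|\le\varepsilon,\ |T|\le\varepsilon\},
\]
with angles taken modulo $2\pi$. On $\mathcal E$ we have $|S|\le2$ and
\[
\Lambda\ge(1-\varepsilon)^2\int_0^1|T|^{2s}\,ds\ge\frac{(1-\varepsilon)^3}\Psi .
\]
Lemma \ref{lem:nec} therefore yields
\begin{equation}\label{eq:inv}
\int_{\mathcal E}\frac1\Psi\le\frac{1+C\varepsilon}R .
\end{equation}

For $ah\le1$,
\[
\Pi_\lambda=\frac{\sinh ah}{\cosh ah-\cos(\theta-\theta_0)}
\ge\frac{2ah}{(|\theta-\theta_0|+2ah)^2}.
\]
The last function decreases in $|\theta-\theta_0|$, and $\mathcal E$ omits from
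the interval $|\theta-\theta_0|\le\varepsilon$ a set of measure at most
$C_\varepsilon/R$. Using $h\le C/R$, we obtain
\begin{equation}\label{eq:sqrt}
\int_{\mathcal E}\sqrt{\Pi_\lambda}\ge\frac{\sqrt{2ah}}\pi
\int_{C_\varepsilon/R}^{\varepsilon}\frac{dt}{t+2ah}
\ge\frac{\sqrt{2ah}}\pi\,(\log R-C_\varepsilon').
\end{equation}
By the Cauchy--Schwarz inequality,
$(\int_{\mathcal E}\sqrt{\Pi_\lambda})^2\le\int\Pi_\lambda\Psi\cdot\int_{\mathcal E}\Psi^{-1}$.
Substituting \eqref{eq:PJ}, \eqref{eq:inv} and \eqref{eq:sqrt} gives, for large
$N$,
\[
\frac{2aRh}{\pi^2}(\log R-C_\varepsilon')^2
\le(1+C\varepsilon)\log\Big(4+\frac C{Rh}\Big).
\]
Either $Rh<(\log R)^{-2}$, or the last logarithm is at most $2\log\log R+C$. Since
$\varepsilon$ is arbitrary, $h\le(1+o(1))h_N$ in both cases.
\end{proof}

\begin{remark}
Consider instead fading channels $r_i(k)=\zeta_i(k)u_i(k)$ as in \cite{Elia},
with independent gains of mean one and variance $\sigma_i^2$ that are unknown to
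the nodes. The recursion \eqref{eq:var} is then the same as for dropout channels
without delay. So Theorems \ref{thm:ltv} and \ref{thm:lossy} hold with
$R=\sum_i\sigma_i^2$, provided that the variances are bounded away from zero and
infinity.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

Both examples use the identities, valid for $x\ge0$,
\begin{equation}\label{eq:id}
\int\frac1{1+x\omega^2}=\frac1{\sqrt{1+4x}},\qquad
\int\frac{\log(1+x\omega^2)}{\omega^2}=\frac{\sqrt{1+4x}-1}2\le\sqrt x .
\end{equation}

\subsection{Effective delay and mean delay}

Let $\tau$ be geometric on $\{0,1,\dots\}$ with mean $m$. Then $d_0=0$ and
$w=\nu\omega^2$, where $\nu=m(m+1)$. For the trial spectrum
$f=\sqrt{1+4b^2}/(1+b^2\omega^2)$, we have
\[
1+\frac wf\le\Big(1+\frac{\nu\omega^2}{2b}\Big)(1+b^2\omega^2).
\]
By \eqref{eq:id}, $d\le\sqrt{\nu/(2b)}+b$. The choice $b=\nu^{1/3}/2$ gives
\[
d\le\tfrac32\,\big(m(m+1)\big)^{1/3}.
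\]
For $m=100$ this is below $33$, and for $m=1000$ it is below $151$. Thus $d$ can be
an arbitrarily small fraction of the mean delay. For the one-step random delay
$\tau\in\{0,1\}$, on the other hand, Lemma \ref{lem:d} gives $d=\Pr\{\tau=1\}$.

\subsection{One hundred dropout channels}

Let $P=1/(z-\lambda)$ with $\lambda>1$, let $N=100$ and $q_i=\frac12$, and let
there be no delay. With summing receivers, $H_i=|\Phi_i|=1$. If the nodes only
forward their data, \cite[Corollary 1]{SLL} requires $1-2^{-100}<\lambda^{-2}$,
and hence $\log\lambda<4\times10^{-31}$.

Now let $\log\lambda=10^{-4}$. Let $g$ be the generating function of the
geometric law with $m(m+1)=10^4$. Then $|g|^2=(1+10^4\omega^2)^{-1}$ and
$g(\lambda)\ge\lambda^{-100}$. In Lemma \ref{lem:split}, take $\mu_l=1/N$ and
\[
V=g^NZ,\qquad Z=-g(\lambda)^{-N}\,\frac{\lambda^2-1}{\lambda z-1}.
\]
Then $V(\lambda)=-1$ and $N\|Z\|_2^2\le100e^2(\lambda^2-1)<0.15$. By Bernoulli's
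inequality and \eqref{eq:id},
$\sum_{l=1}^N\int|g|^{2l}\le\sum_{l=1}^N(200\sqrt l)^{-1}\le0.1$. Therefore
\[
J_i(V)\le\sum_{l=1}^N\int|g|^{2l}(1+|Z|)^2
\le\big(\sqrt{0.1}+\sqrt{0.15}\big)^2<\tfrac12,
\]
and the loop is stabilizable. By Theorem \ref{thm:ltv}, no time-varying linear
nodes can reach $\log\lambda=0.021$. The asymptotic formula of Theorem
\ref{thm:lossy} gives $0.007$, which lies between the two rigorous bounds.

\section{Conclusion}\label{sec:con}

We have found, to first order in the length of the chain, the least sampling rate
at which LTI filters stabilize a plant over i.i.d.\ random-delay channels with
scalar packets. For identical lossless channels with nonconstant delay and no time
stamps, it is $adN/\log N$. For loss probabilities bounded away from $0$ and $1$
and bounded mean delays, it is $aR\log^2R/(\pi^2\log\log R)$. In the second case,
neither the delay laws nor the choice of linear receivers affects the leading term.

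For time-varying linear nodes over such lossy channels, we have only placed the
rate between the orders $R$ and $R\log^2R/\log\log R$. Closing this gap, and
finding the corresponding laws for vector packets, remain open.

\end{document}
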